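# ADMISSIBLE AND MINIMAX ESTIMATION OF A NORMAL MEAN MATRIX UNDER BALANCED LOSS WITH SEVERAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p\times m$ normal matrix with known covariance is estimated under the balanced loss function with weight $\omega\in[0,1)$. We determine the sets of weights for which one estimator can be admissible. If the estimator is not affine, the set is finite and the numbers $1-\omega$ have rational ratios. Every such set occurs. For $pm\geqslant3$, an estimator that is admissible and minimax for all weights in a given set exists if and only if the set is finite and these ratios are rational and at most two. It can be taken proper Bayes for each weight if and only if the ratios are also less than $2-4/(pm)$. When such estimators exist for two or more weights, their largest risk reduction has exact order $(1-\omega)^2\log N/N$, with the dimensions, the covariance and the loss matrix held fixed. Here $N$ is the largest of the coprime integers proportional to the numbers $1/(1-\omega)$.

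**2020 AMS Mathematics Subject Classification:** Primary 62C15; Secondary 62C20.

**Key words and phrases:** Admissibility, balanced loss function, mean matrix, minimax estimation, normal mixture, zeros of entire functions.

## 1. INTRODUCTION

Suppose that we observe $\mathbf X\sim N_{p\times m}(\boldsymbol\Theta,\mathbf V\otimes\mathbf I_m)$ and estimate $\boldsymbol\Theta$ under the loss function

$$L_\omega(\boldsymbol\delta;\boldsymbol\Theta)=\omega\operatorname{tr}\big((\boldsymbol\delta-\mathbf X)'\mathbf Q(\boldsymbol\delta-\mathbf X)\big)+(1-\omega)\operatorname{tr}\big((\boldsymbol\delta-\boldsymbol\Theta)'\mathbf Q(\boldsymbol\delta-\boldsymbol\Theta)\big),\tag{1.1}$$

where $\mathbf V$ and $\mathbf Q$ are known and positive definite, and $0\leqslant\omega<1$. This is the matrix form of Zellner's [18] balanced loss, and $L_0$ is quadratic loss.

The weight $\omega$ expresses how much a user values closeness to the data, and two users need not agree on it. We ask when a single estimator can be admissible, or admissible and minimax, for several weights. Disagreement about $\mathbf Q$ has no effect on admissibility, by a lemma of Shinozaki (see Rao [12]). For $\omega$, the answer turns out to be arithmetic.

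Efron and Morris [5] improved on $\mathbf X$ under quadratic loss, and Tsukuma [17] found admissible minimax Bayes estimators. Dey et al. [4] and Jafari Jozani et al. [7] reduced balanced loss with a given weight to quadratic loss. Zinodiny et al. [19] studied the matrix problem (1.1). They obtained minimax estimators $\mathbf X+(1-\omega)\mathbf G$ from quadratic minimax estimators $\mathbf X+\mathbf G$, including those of Tsukuma. Marchand and Strawderman [9] treated concave versions of balanced loss. These constructions give a different estimator for each weight.

Several losses at once were considered by Brown [2], who studied domination under families of quadratic losses, and by Rukhin [13], who studied priors whose Bayes estimator does not depend on the loss. In our question the prior may change with the loss. We know of no earlier treatment of it.

Call a set $\Omega\subset[0,1)$ *commensurable* if $(1-\omega)/(1-\omega')$ is rational for all $\omega,\omega'\in\Omega$. If $\Omega$ is also finite and nonempty, there are unique positive integers $k_\omega$, with greatest common divisor one, for which $(1-\omega)k_\omega$ is constant on $\Omega$. We define the *height* and the *spread* of $\Omega$ by

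$$N=\max_{\omega\in\Omega}k_\omega,\qquad \rho=\max_{\omega,\omega'\in\Omega}\frac{1-\omega}{1-\omega'}.\tag{1.2}$$

In Section 2 we show that the sets of weights at which non-affine estimators are admissible are exactly the finite commensurable sets. No condition on the risk is imposed. Sections 3 and 4 assume $pm\geqslant3$. In Section 3 we show that a finite commensurable set has a common admissible minimax estimator if and only if $\rho\leqslant2$. It has a common proper Bayes minimax estimator if and only if $\rho<2-4/(pm)$. In Section 4 we show that, for $N\geqslant2$ and $\rho\leqslant2$, the best risk reduction of a common admissible minimax estimator has order $(1-\omega)^2\log N/N$.

## 2. ADMISSIBLE ESTIMATION OF THE MEAN MATRIX FOR SEVERAL WEIGHTS

Put $d=pm$, $x=\operatorname{vec}(\mathbf V^{-1/2}\mathbf X)$ and $\theta=\operatorname{vec}(\mathbf V^{-1/2}\boldsymbol\Theta)$, and transform estimators in the same way. Then $x\sim N_d(\theta,I)$, and (1.1) becomes

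$$L_\omega=\omega|\delta-x|_Q^2+(1-\omega)|\delta-\theta|_Q^2,$$

where $|a|_Q^2=a'Qa$ and $Q=\mathbf I_m\otimes\mathbf V^{1/2}\mathbf Q\mathbf V^{1/2}$. After multiplying the loss by a constant, we may assume that $Q\geqslant I$. We write $R_\omega$ for the risk and identify estimators that agree almost everywhere. Let

$$W(\delta)=\{\omega\in[0,1):\delta\text{ is admissible under }L_\omega\},\qquad \delta^\omega=x+\frac{\delta-x}{1-\omega}.$$

Lemma 2.1 is the reduction used in [4], [7] and [19].

**LEMMA 2.1.** *An estimator $\delta$ is admissible, minimax or Bayes under $L_\omega$ if and only if $\delta^\omega$ has the same property under $L_0$. Moreover,*

$$R_\omega(\delta;\theta)=\omega(1-\omega)\operatorname{tr}Q+(1-\omega)^2R_0(\delta^\omega;\theta).\tag{2.1}$$

*Proof.* Expanding the squares gives $L_\omega=\omega(1-\omega)|x-\theta|_Q^2+(1-\omega)^2|\delta^\omega-\theta|_Q^2$. This proves (2.1). The rest follows because $\delta\mapsto\delta^\omega$ is a bijection. ∎

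Let $\phi$ be the standard normal density. A *mixture* is an everywhere finite function $\mu=\phi*\pi$, where $\pi$ is a nonzero, nonnegative and possibly infinite measure. Since $e^{|x|^2/2}\mu(x)$ is a Laplace transform, $\mu$ extends to an entire function, and

$$\log\mu(x)+|x|^2/2\ \text{ is convex},\qquad |\mu(x+iy)|\leqslant\mu(x)e^{|y|^2/2}.\tag{2.2}$$

The restriction of a mixture to a line, parametrized by length, is a mixture on $\mathbb R$.

Under $L_0$, the estimator $x$ is minimax with risk $\operatorname{tr}Q$, and it is admissible exactly when $d\leqslant2$. Proper Bayes estimators have finite Bayes risk and are unique, so they are admissible. We also use the following results about $L_0$.

- **(A1)** Admissibility does not depend on the positive definite matrix $Q$ (Shinozaki's lemma, see [12]).
- **(A2)** Every admissible estimator equals $x+\nabla\log\mu$ for some mixture $\mu$ (Brown [1]).
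- **(A3)** If $\mu$ is a mixture, $\nabla\log\mu$ is bounded and $\mu(x)=O(|x|^{2-d})$ at infinity, then $x+\nabla\log\mu$ is admissible (Brown [1]).
- **(A4)** A linear estimator is admissible if and only if its matrix is symmetric, with all eigenvalues in $[0,1]$ and at most two of them equal to one (Cohen [3]).

By (A2), we must find out which powers of a mixture are mixtures. A complex zero restricts these powers, just as it restricts the index of an exponential dispersion model such as the binomial (see Jørgensen [8]). The next two lemmas show that such a zero exists for every non-affine admissible estimator.

Lemma 2.2 is a case of Brown's [1] test along rays. We give a direct proof, which needs no bound on the risk. For $d=1$ the unit sphere carries counting measure.

**LEMMA 2.2.** *If $\mu$ is a mixture and $\delta=x+\nabla\log\mu$ is admissible under $L_0$, then $\liminf_{r\to\infty}r^{-2}\mu(rv)=0$ for almost every unit vector $v$.*

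*Proof.* By (A1), take $Q=I$. If the assertion fails, there are $\eta>0$ and a set $D$ of unit vectors, of positive measure, such that $\mu(rv)\geqslant\eta r^2$ for $r\geqslant1$ and $v\in D$. Let $\chi$ be smooth and nondecreasing, equal to zero on $[0,1]$ and to one on $[2,\infty)$. At $x=rv$ with $v\in D$, put

$$w=r^{d-1}\mu(rv),\qquad u=1+\int_r^\infty\frac{\chi(s)\,ds}{s^{d-1}\mu(sv)},\qquad\gamma=\frac{2\partial_ru}{u}.$$

Put $\gamma=0$ for $v\notin D$. Then $\gamma$ is bounded.

At any $\theta$ where $\delta$ has finite risk, the risk of $\delta+\gamma v$ minus that of $\delta$ is

$$E_\theta\big[\gamma^2+2\gamma\,\partial_r\log\mu+2\gamma\,v'(x-\theta)\big].$$

Integration by parts along each ray turns this into

$$E_\theta\Big[\Big(\gamma^2+\frac{2\partial_r(w\gamma)}{w}\Big)1_D(v)\Big]=-4E_\theta\Big[\frac{\chi'(r)}{wu}1_D(v)\Big]<0.$$

An admissible estimator has finite risk somewhere, so $\delta+\gamma v$ dominates $\delta$. This is a contradiction. ∎

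Lemma 2.3 is a variant of the theorem of Marcinkiewicz [10], with growth controlled only along two unrelated sequences. The reflection argument comes from Michelen and Sahasrabudhe [11] and Eremenko and Fryntov [6].

**LEMMA 2.3.** *Let $\mu$ be a mixture on $\mathbb R$ with no complex zeros. Suppose that $\liminf t^{-2}\mu(t)=0$ both as $t\to\infty$ and as $t\to-\infty$. Then $\log\mu$ is a polynomial of degree at most two.*

*Proof.* The function $\kappa(z)=\log\mu(z)+z^2/2$ is entire, and is real and convex on $\mathbb R$. By (2.2), $u(t,y)=\operatorname{Re}\kappa(t+iy)$ satisfies $u(t,y)\leqslant u(t,0)$.

There are arbitrarily large $r$ with $\kappa(2r)\leqslant3r^2$. For large such $r$, convexity gives $u\leqslant3r^2$ on the strip $0\leqslant t\leqslant2r$, and also $u(r,0)\geqslant-r^2$. Harnack's inequality for $3r^2-u$ then gives $|u|\leqslant9r^2$ on the disc with center $r$ and radius $r/2$. The same bound holds on discs with center $-r$ and radius $r/2$, along another sequence $r\to\infty$.

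Fix $b,\varepsilon>0$ and consider the harmonic function

$$u(t,y)-u(t,2b-y)+\varepsilon\cosh(t/b)\cos(y/b),\qquad0\leqslant y\leqslant b.$$

It is nonnegative for $y=0$ and for $y=b$. It is also nonnegative on the vertical segments above the centers of all sufficiently distant discs. By the minimum principle it is nonnegative throughout the strip. Letting $\varepsilon\to0$, we get $u(t,y)\geqslant u(t,2b-y)$, whence $\partial_yu(t,b)\leqslant0$.

Thus $\operatorname{Im}\kappa'\geqslant0$ in the upper half-plane. The Taylor coefficients $a_l$ of $\kappa'$ are real, so for $l\geqslant1$,

$$a_lr^l=\frac2\pi\int_0^\pi\operatorname{Im}\kappa'(re^{i\varphi})\sin(l\varphi)\,d\varphi.$$

Since $|\sin l\varphi|\leqslant l\sin\varphi$, we have $|a_l|r^l\leqslant la_1r$ for every $r>0$. Hence $a_l=0$ for $l\geqslant2$. ∎

We can now describe $W(\delta)$.

**THEOREM 2.1.** (i) *If $\delta$ is not affine, then $W(\delta)$ is finite and commensurable.*

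(ii) *Let $\delta=x+\beta-Bx$. Suppose that $B$ is symmetric and nonnegative definite, $\dim\ker B\leqslant2$, and $\beta$ is in the range of $B$. Then $W(\delta)=\{\omega\in[0,1):\omega\leqslant1-\|B\|\}$, where $\|\cdot\|$ is the operator norm. For every other affine estimator, $W(\delta)$ is empty.*

*Proof.* (i) Suppose that $\omega_0\in W(\delta)$. By Lemma 2.1 and (A2), $\delta=x+\nabla h$ with $h$ real analytic, and

$$\mu_\omega=e^{h/(1-\omega)}$$

is a mixture for every $\omega\in W(\delta)$.

Assume that $z\mapsto\mu_{\omega_0}(zv)$ has no complex zeros for any real unit vector $v$. By Lemmas 2.2 and 2.3, $h$ then agrees with its second order Taylor polynomial at the origin on almost every line through the origin. By continuity it does so everywhere, and $\delta$ is affine. Therefore $\mu_{\omega_0}(z_0v)=0$ for some $v$ and some $z_0\in\mathbb C$.

The meromorphic functions

$$(1-\omega)\frac{\frac{d}{dz}\mu_\omega(zv)}{\mu_\omega(zv)},\qquad\omega\in W(\delta),$$

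agree on $\mathbb R$, so they coincide. Let $c>0$ be their residue at $z_0$. Then $c/(1-\omega)$ is the order of a zero, hence a positive integer, for every $\omega\in W(\delta)$. This proves commensurability.

If $W(\delta)$ were infinite, it would thus contain weights tending to one. By (2.2), $h+(1-\omega)|x|^2/2$ is convex for each of them, so $h$ would be convex. A nonconstant convex function grows at least linearly along all directions in some open hemisphere. This contradicts Lemma 2.2.

(ii) Take $Q=I$ and suppose that $\delta^\omega$ is admissible under $L_0$. By (A2), $B$ is symmetric. The component of $\beta$ in $\ker B$ must vanish, since otherwise deleting it would lower the risk. When these two conditions hold, a translation removes $\beta$, and the assertion is (A4) applied to $I-B/(1-\omega)$. ∎

We next show that there is no further restriction in (i). In particular, admissibility can disappear and return in any prescribed finite pattern as $1/(1-\omega)$ runs through an arithmetic progression.

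For a real polynomial $P$ and $s>0$, put

$$H_sP(y)=E\,P(y+i\sqrt sZ)=\exp\Big(-\frac s2\frac{d^2}{dy^2}\Big)P(y),\qquad Z\sim N(0,1).$$

Call $P$ *$s$-positive* if $H_sP>0$ on $\mathbb R$. Completing the square and using $E\,H_sP(x+\sqrt sZ)=P(x)$, we obtain, for real $b$,

$$P(x)e^{bx-(1-1/s)x^2/2}=\int\phi(x-\theta)\sqrt s\,e^{\theta^2/2-s(\theta-b)^2/2}\,(H_sP)\big(s(\theta-b)\big)\,d\theta.\tag{2.3}$$

**LEMMA 2.4.** *If $P_1$ and $P_2$ are $s$-positive, then so is $P_1(x)P_2(x-a)$ for all large $a$.*

*Proof.* Put $U_j=H_sP_j$. By Leibniz's rule, $H_s$ maps the product to

$$U_1(y)U_2(y-a)\Big[1+\sum_{l\geqslant1}\frac{(-s)^l}{l!}\frac{U_1^{(l)}(y)}{U_1(y)}\frac{U_2^{(l)}(y-a)}{U_2(y-a)}\Big].$$

The sum is finite. Each quotient $U_j^{(l)}/U_j$ is continuous and vanishes at infinity, so the sum tends to zero uniformly in $y$ as $a\to\infty$. ∎

**THEOREM 2.2.** *For every $p,m$ and every nonempty finite commensurable set $\Omega$, there is a non-affine estimator $\delta$ with $W(\delta)=\Omega$. It is proper Bayes under $L_\omega$ for each $\omega\in\Omega$.*

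*Proof.* Let $K=\{k_\omega:\omega\in\Omega\}$, $J=\{1,\ldots,N\}\setminus K$ and $M=N+1/2$. Put $s_k=M/(M-k)$, so that $1=s_0<s_1<\ldots<s_N$. We construct a positive function $f$ on $\mathbb R$ such that, for $t>0$, the power $f^t$ is a mixture exactly when $t\in K$.

*Step 1: excluding one power.* For $j\in J$, choose $\beta_j\in(s_{j-1},s_j)$ and put

$$q_j(x)=x^2+\beta_j,\qquad a_j(z)=(z^{j+1}+z^{-j-1})(z^{-1}+1+z).$$

For $1\leqslant k\leqslant N$, define polynomials $P_{j,k,n}$ by

$$\big(a_j(z)+\varepsilon q_j(x)\big)^k=\sum_{n\in\mathbb Z}P_{j,k,n}(x)z^n.$$

We claim that, for small $\varepsilon>0$,

$$P_{j,k,n}\text{ is zero or $s_k$-positive if }k\neq j,\qquad (H_{s_j}P_{j,j,j^2-1})(0)<0.\tag{2.4}$$

The set of exponents occurring in $a_j^k$ is

$$S_k=\{(j+1)e+r:\ e,r\in\mathbb Z,\ |e|\leqslant k,\ |r|\leqslant k,\ e\equiv k\pmod 2\},$$

and the corresponding coefficients are positive integers. We have $S_{k-2}\subset S_k$ for $k\geqslant2$. If $k>j$, then $S_k$ contains every integer of modulus at most $k(j+2)$, so also $S_{k-1}\subset S_k$. Finally, $j^2-1\in S_{j-1}\setminus S_j$.

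Each polynomial $H_{s_k}(q_j^l)$ is monic of even degree, and so is bounded below. Also $H_{s_k}q_j(y)=y^2+\beta_j-s_k$. For $k\neq j$, the binomial expansion gives three cases, with bounds uniform on $\mathbb R$.

- If $n\in S_k$, then $H_{s_k}P_{j,k,n}\geqslant1-O(\varepsilon)$.
- If $n\in S_{k-1}\setminus S_k$, then $k<j$ and $H_{s_k}P_{j,k,n}\geqslant\varepsilon(\beta_j-s_k)-O(\varepsilon^2)$.
- Otherwise $P_{j,k,n}=0$.

For $k=j$ and $n=j^2-1$, the value of $H_{s_j}P_{j,j,n}$ at zero is at most $\varepsilon(\beta_j-s_j)+O(\varepsilon^2)$. This proves (2.4). Fix an $\varepsilon$ that works for all $j\in J$.

*Step 2: combining the factors.* Let $q_0(x)=x^2+\beta_0$. For real $y$ and $w$,

$$|q_0(y+iw)/q_0(y)-1|\leqslant|w|/\sqrt{\beta_0}+w^2/\beta_0.$$

Hence we can fix $\beta_0$ so large that $q_0^k$ is $s_k$-positive for all $k\leqslant N$. For $\mathbf n\in\mathbb Z^J$, put

$$P_{k,\mathbf n}(x)=q_0(x)^k\prod_{j\in J}P_{j,k,n_j}(x-\xi_j).$$

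Choose the real numbers $\xi_j$ one after another, so large that the following hold.

(a) For $k\in K$, every nonzero $P_{k,\mathbf n}$ is $s_k$-positive. This is possible by (2.4) and Lemma 2.4, since only finitely many polynomials are involved.

(b) For $j\in J$, some $H_{s_j}P_{j,\mathbf n}$ takes a negative value. To arrange this, take $n_j=j^2-1$ and $n_l=j(l+2)$ for $l\neq j$. The factors with $l\ne j$ then equal one, and as $\xi_j\to\infty$,

$$\xi_j^{-2j}(H_{s_j}P_{j,\mathbf n})(\xi_j)\to(H_{s_j}P_{j,j,j^2-1})(0)<0.$$

(c) $\varepsilon|q_j(i\sqrt{\beta_0}-\xi_j)|>6$ for $j\in J$.

Let $b=(b_j)_{j\in J}$ have real entries that are linearly independent over $\mathbb Q$. For $T>0$, put

$$f(x)=e^{-x^2/(2M)}q_0(x)\prod_{j\in J}\big(a_j(e^{Tb_jx})+\varepsilon q_j(x-\xi_j)\big).$$

This function is entire, and positive on $\mathbb R$.

*Step 3: the powers of $f$.* By (2.3), for $k=1,\ldots,N$ we have $f^k=\phi*\pi_k$, where

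$$\pi_k(\theta)=\sqrt{s_k}\,e^{\theta^2/2}\sum_{\mathbf n}U_{k,\mathbf n}(\theta-Tb'\mathbf n),\qquad U_{k,\mathbf n}(y)=e^{-s_ky^2/2}(H_{s_k}P_{k,\mathbf n})(s_ky).$$

If $k\in K$, then $\pi_k$ is positive by (a), and integrable because $s_k>1$.

The functions $U_{k,\mathbf n}$ vanish at infinity and do not depend on $T$, and the numbers $b'\mathbf n$ are distinct. By (b), we can therefore fix $T$ so large that $\pi_j$ is negative somewhere for each $j\in J$. By uniqueness of Laplace transforms, $f^j$ is not a mixture for $j\in J$.

Since $|a_j|\leqslant6$ on the unit circle, (c) shows that $i\sqrt{\beta_0}$ is a simple zero of $f$. So $f^t$ has no entire extension unless $t$ is an integer. For an integer $t>N$ we have $t>M$, and $t\log f(x)+x^2/2\to-\infty$ as $|x|\to\infty$. This is incompatible with (2.2). Thus $f^t$ is a mixture exactly when $t\in K$.

The same holds on $\mathbb R^d$ for

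$$\tilde f(x)=f(x_1)e^{-(x_2^2+\ldots+x_d^2)/(2M)}.$$

Indeed, for $t\in K$ we use a product prior, which is proper, and for the converse we restrict to the first axis. Let $c$ be the common value of $(1-\omega)k_\omega$, and put $\delta=x+c\nabla\log\tilde f$. Then $\delta^\omega=x+\nabla\log\tilde f^{\,c/(1-\omega)}$. This is proper Bayes under $L_0$ for $\omega\in\Omega$, and inadmissible for every other $\omega$ by (A2). It is not affine, since $f$ has a complex zero. ∎

The empty set also occurs, since by (A2) an estimator with no smooth version is never admissible.

## 3. ADMISSIBLE MINIMAX ESTIMATION OF THE MEAN MATRIX FOR SEVERAL WEIGHTS

For $d\leqslant2$, the estimator $x$ is admissible and minimax for every weight. From now on $d\geqslant3$. The letters $c,C,C_1$ denote positive constants that depend only on $d$ and $Q$, and $c,C$ may change from line to line.

We write $\nabla^2h$ for the Hessian. If $h$ is smooth and its first two derivatives grow at most polynomially, Stein's [14] identity gives

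$$\operatorname{tr}Q-R_0(x+t\nabla h;\theta)=-E_\theta\big[2t\operatorname{tr}(Q\nabla^2h)+t^2|\nabla h|_Q^2\big].\tag{3.1}$$

Lemma 3.1 is a quantitative form of Brown's [1] observation that bounded risk forces bounded shrinkage.

**LEMMA 3.1.** *If $e^h$ is a mixture and $\delta=x+\nabla h$ is minimax under $L_0$, then $|\nabla h|\leqslant C$.*

*Proof.* By (2.2), $\delta$ is the gradient of a convex function. With $z=x-\theta$, monotonicity gives $z'(\delta(x)-\theta)\geqslant z'\nabla h(\theta)$. Taking expectations of positive parts, we obtain

$$|\nabla h(\theta)|/\sqrt{2\pi}\leqslant E_\theta\big[|z|\,|\delta-\theta|\big]\leqslant\sqrt{d\operatorname{tr}Q}.\qquad∎$$

Lemma 3.2 supplies our estimators. We smooth a small power of Stein's harmonic function $|x|^{2-d}$ with a band-limited kernel, and then raise the result to integer powers.

**LEMMA 3.2.** *There is an integer $n_0=n_0(d)$ such that, for every integer $n\geqslant n_0$, there is a smooth function $h$ with the following properties. For each integer $k\in[n/2,n]$, with $t=k/n$, the estimator $x+t\nabla h$:*

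(i) *is admissible and minimax under $L_0$;*

(ii) *is proper Bayes if $2t(d-2)>d$;*

(iii) *satisfies $R_0(x+t\nabla h;0)\leqslant\operatorname{tr}Q-c\log n/n$.*

*Proof.* Fix a probability density $\psi$ on $\mathbb R^d$ whose Fourier transform is smooth and supported in the unit ball. For example, take the normalized square of the Fourier transform of a real, even, smooth bump supported in the ball of radius $1/2$. Then $\psi$ is entire and $\int\psi(w+iy)\,dw=1$ for all real $y$. The Paley–Wiener estimates for $\psi$ and $\nabla\psi$ give

$$\psi(w)\leqslant\frac{C}{(1+|w|)^{d+2}},\qquad|\psi(w+iy)-\psi(w)|\leqslant\frac{C|y|e^{|y|}}{(1+|w|)^{d+2}}.\tag{3.2}$$

Take $n$ so large that $\alpha=2(d-2)/n\leqslant1/2$. Put $\sigma^2=\log n/(24n)$ and

$$F(z)=\int\psi(z-w)|w|^{-\alpha}\,dw,\qquad f(z)=F(\sigma Q^{-1/2}z),\qquad h(x)=n\log f(x).$$

The functions $F$ and $f$ are entire, and positive on $\mathbb R^d$.

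*Step 1: bounds on $F$.* For $r>0$ we have $|r^{-\alpha}-1|\leqslant\alpha(r+r^{-1})$. Apply this with $r=|x-w|/(1+|x|)$, for which

$$r+r^{-1}\leqslant2(1+|w|)(1+|x-w|^{-1}).$$

It follows that $\int(1+|w|)^{-d-2}|r^{-\alpha}-1|\,dw\leqslant C\alpha$, uniformly in $x$. Moreover,

$$(1+|x|)^\alpha F(x+iy)=1+\int\psi(w+iy)(r^{-\alpha}-1)\,dw.$$

By (3.2), for large $n$,

$$\frac12\leqslant(1+|x|)^\alpha F(x)\leqslant2,\qquad\Big|\frac{F(x+iy)}{F(x)}-1\Big|\leqslant\frac{C_1|y|e^{|y|}}n,\tag{3.3}$$

where $C_1$ depends only on $d$. Letting $y\to0$ shows that $\nabla h$ is bounded. The derivatives of $F$ are bounded on $\mathbb R^d$, so $\nabla^2h$ grows at most polynomially. Also

$$f(x)^k=O(|x|^{-2t(d-2)}).\tag{3.4}$$

*Step 2: the priors.* Let $Z$ and $\tilde Z$ be independent $N_d(0,I)$ vectors, and put

$$\pi_k(\theta)=E\big[f(\theta+iZ)^k\big].$$

This is finite by (3.3) and real by symmetry. The law of $\tilde Z+iZ$ is invariant under multiplication by $e^{i\varphi}$. The mean value property therefore gives

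$$(\phi*\pi_k)(x)=E\big[f(x+\tilde Z+iZ)^k\big]=f(x)^k.$$

To prove positivity, put $\tau=\sigma|Z|$. Since $Q\geqslant I$ and $k\leqslant n$, (3.3) gives

$$\big|\pi_k(\theta)/f(\theta)^k-1\big|\leqslant E\big[(1+C_1\tau e^\tau/n)^n-1\big].\tag{3.5}$$

On the event $\tau\leqslant\frac13\log n$, the integrand is at most $\exp(C_1\sigma n^{1/3}|Z|)-1$, and $\sigma n^{1/3}\to0$. On the complementary event, for $n\geqslant C_1$, it is at most

$$e^{2n\tau}\leqslant e^{6n\tau^2/\log n}=e^{|Z|^2/4}.$$

This bound is integrable, and the probability of that event tends to zero. So the right side of (3.5) tends to zero, and for large $n$,

$$\tfrac12f^k\leqslant\pi_k\leqslant\tfrac32f^k.$$

Thus $e^{th}=f^k$ is a mixture. Since $t\geqslant1/2$, admissibility follows from (3.4) and (A3). Statement (ii) also follows from (3.4).

*Step 3: the risk.* For fixed $x$, let $\langle\cdot\rangle$ denote expectation under the density $\psi(x-w)|w|^{-\alpha}/F(x)$ in $w$, and put $Y=w/|w|^2$. Since $\alpha<d-2$, the function $|w|^{-\alpha}$ has locally integrable weak derivatives up to order two. Hence

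$$\nabla F/F=-\alpha\langle Y\rangle,\qquad\Delta F/F=-\alpha(d-2-\alpha)\langle|Y|^2\rangle.$$

With $u=n\log F$ and $n\alpha=2(d-2)$, this yields

$$-2\Delta u-|\nabla u|^2=4(d-2)(d-2-\alpha)\,v_\alpha(x),\qquad v_\alpha(x)=\langle|Y|^2\rangle-|\langle Y\rangle|^2.$$

The variance $v_\alpha(x)$ is positive. By dominated convergence it is continuous in $(x,\alpha)\in\mathbb R^d\times[0,1/2]$, so it is at least $c$ for $|x|\leqslant1$. By (3.1) and $1/2\leqslant t\leqslant1$,

$$\operatorname{tr}Q-R_0(x+t\nabla h;\theta)\geqslant\sigma^2E_\theta\big[v_\alpha(\sigma Q^{-1/2}x)\big]>0.$$

This proves minimaxity. At $\theta=0$ the right side is at least $c\sigma^2P(|Z|\leqslant1)$, which gives (iii). ∎

We can now characterize the sets of weights that have a common optimal estimator.

**THEOREM 3.1.** *Let $pm\geqslant3$ and let $\Omega\subset[0,1)$ be nonempty.*

(i) *There is an estimator that is admissible and minimax under (1.1) for every $\omega\in\Omega$ if and only if $\Omega$ is finite and commensurable and $\rho\leqslant2$.*

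(ii) *There is an estimator that is proper Bayes and minimax under (1.1) for every $\omega\in\Omega$, with a prior that may depend on $\omega$, if and only if $\Omega$ is finite and commensurable and $\rho<2-4/(pm)$.*

*Proof.* For sufficiency, let $\bar\omega=\max\Omega$. Take $h$ from Lemma 3.2 with $n=n_0N$, and put

$$\delta=x+(1-\bar\omega)\nabla h.\tag{3.6}$$

For $\omega\in\Omega$ we have $\delta^\omega=x+t\nabla h$, with $t=n_0k_\omega/n\in[1/\rho,1]$. Lemmas 2.1 and 3.2 give sufficiency in both parts.

Now let $\delta$ be admissible and minimax for every $\omega\in\Omega$. An affine estimator of bounded risk has the form $x+\beta$, and is minimax only if $\beta=0$. Since $x$ is inadmissible, $\delta$ is not affine. By Theorem 2.1, $\Omega$ is finite and commensurable. Write $\delta^{\bar\omega}=x+\nabla h$, where $e^h$ is a mixture. At the smallest weight, $\delta^\omega=x+\rho^{-1}\nabla h$.

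Fix $\theta$, and put $a=E_\theta|\nabla h|_Q^2\in(0,\infty)$ and $b=E_\theta[(x-\theta)'Q\nabla h]$. Minimaxity of $x+\nabla h$ gives $2b+a\leqslant0$. For $t<1/2$, therefore,

$$R_0(x+\tfrac12\nabla h;\theta)-R_0(x+t\nabla h;\theta)=(\tfrac12-t)\big(2b+(\tfrac12+t)a\big)<0.$$

This holds for every $\theta$, so admissibility of $x+\rho^{-1}\nabla h$ forces $\rho\leqslant2$. This proves (i).

An estimator as in (ii) is admissible, so the preceding argument applies to it. In addition, $e^{h/\rho}$ is a multiple of a proper marginal density, and hence is integrable. By Lemma 3.1, $\bar h=\phi*h$ is finite and smooth. It satisfies $\operatorname{tr}(Q\nabla^2\bar h(\theta))=b$, and Jensen's inequality gives $|\nabla\bar h(\theta)|_Q^2\leqslant a$. Consequently,

$$2\operatorname{tr}(Q\nabla^2\bar h)+|\nabla\bar h|_Q^2\leqslant0.$$

This says that $y\mapsto\exp\big(\bar h(Q^{1/2}y)/2\big)$ is superharmonic. It is positive, so by the minimum principle it exceeds a positive multiple of $|y|^{2-d}$ for $|y|\geqslant1$. Another use of Jensen's inequality gives

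$$\int e^{\bar h/\rho}\leqslant\int e^{h/\rho}<\infty.$$

Hence $2(d-2)/\rho>d$, which is the condition in (ii). ∎

For a single weight we have $\rho=1$, and part (ii) reduces to the classical condition $pm\geqslant5$ (Strawderman [15], [16]; Brown [1]).

## 4. A STUDY OF THE RISK REDUCTION

Theorem 3.1 distinguishes rational ratios from irrational ones, however close they are. We now give a quantitative version: the possible improvement on $\mathbf X$ tends to zero as the height of $\Omega$ grows. In view of (2.1), we measure the improvement by

$$G_\omega(\delta;\theta)=\frac{R_\omega(x;\theta)-R_\omega(\delta;\theta)}{(1-\omega)^2}=\operatorname{tr}Q-R_0(\delta^\omega;\theta).$$

**THEOREM 4.1.** *Let $pm\geqslant3$. There are constants $c,C>0$, depending only on $p,m,\mathbf V$ and $\mathbf Q$, such that the following holds for every finite commensurable set $\Omega$ with height $N\geqslant2$ and spread $\rho\leqslant2$.*

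(i) *Every estimator that is admissible and minimax for all $\omega\in\Omega$ satisfies*

$$G_\omega(\delta;\theta)\leqslant C\,\frac{\log N}N\qquad\text{for all }\theta\text{ and all }\omega\in\Omega.$$

(ii) *Some such estimator satisfies $G_\omega(\delta;0)\geqslant c\log N/N$ for all $\omega\in\Omega$. If $\rho<2-4/(pm)$, it can be taken proper Bayes for each of these weights.*

*Proof.* Part (ii) holds for the estimator (3.6), by Lemma 3.2 with $n=n_0N$.

For (i), write $\delta^\omega=x+(k_\omega/N)\nabla h$, where each $e^{k_\omega h/N}$ is a mixture. Put

$$\mu=e^h,\qquad A=\sup|\nabla h|,\qquad B=\sup\|\nabla^2h\|,\qquad\eta=\sqrt{\log N/N}.$$

By Lemma 3.1, $A\leqslant C$. We bound $B$ in terms of $A$ using admissibility, and then $A$ in terms of $B$ using minimaxity.

Fix $x$ and a real unit vector $v$. Suppose that $z\mapsto\mu(x+zv)$ has a zero of order $l$. Comparing residues as in Theorem 2.1, we see that $lk_\omega/N$ is an integer for all $\omega\in\Omega$. The $k_\omega$ have greatest common divisor one, so $N$ divides $l$. Hence

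$$\mu(x+zv)/\mu(x)=F(z)^N$$

for an entire function $F$ that is positive on $\mathbb R$, with $F(0)=1$.

Put $r=\sqrt{N\log N}\leqslant N$. By (2.2),

$$|F(z)|\leqslant\exp\Big(\frac{A|z|}N+\frac{|z|^2}{2N}\Big)\leqslant C\sqrt N,\qquad|z|\leqslant r.$$

On the real interval $[-r,r]$ we also have $|F'|\leqslant Ae^A/N\leqslant CA/N$.

Let $P$ be the Taylor polynomial of $F'$ at zero, of degree $q=\lceil2\log_2N\rceil$. Cauchy's estimates give, for $|z|\leqslant r/4$,

$$|F'(z)-P(z)|\leqslant\frac{C\sqrt N}r\sum_{l>q}(l+1)4^{-l}\leqslant C2^{-q}\leqslant CN^{-2}.$$

Bernstein's inequality states that a polynomial of degree at most $q$ satisfies $|P'(0)|\leqslant(q/a)\max_{[-a,a]}|P|$. With $a=r/4$, it yields

$$|F''(0)|=|P'(0)|\leqslant C\eta\,(A/N+N^{-2}).$$

Now $v'\nabla^2h(x)v=N\big(F''(0)-F'(0)^2\big)$ and $|F'(0)|\leqslant A/N$. Since $A\leqslant C$ and $1/N\leqslant C\eta^2$, we conclude that

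$$B\leqslant C(\eta A+\eta^2).\tag{4.1}$$

In particular $B\leqslant C$, so (3.1) applies.

The estimator $x+\nabla h$ is minimax under $L_0$. Thus (3.1) with $t=1$ gives $E_\theta|\nabla h|^2\leqslant CB$, and for every $\theta$,

$$|\nabla h(\theta)|\leqslant E_\theta|\nabla h(x)|+B\,E_\theta|x-\theta|\leqslant C\sqrt B.$$

So $A\leqslant C\sqrt B$, and (4.1) implies $B\leqslant C\eta^2$. Finally, (3.1) with $t=k_\omega/N\leqslant1$ gives

$$G_\omega(\delta;\theta)\leqslant2B\operatorname{tr}Q\leqslant C\log N/N.\qquad∎$$

To illustrate, let $pm\geqslant3$, and suppose that one user has quadratic loss while another has weight $\omega>0$. They have a common admissible minimax estimator exactly when $\omega$ is a rational number not exceeding $1/2$. The height $N$ is then the denominator of $\omega$ in lowest terms.

| $\omega$ | Common admissible minimax estimator | Common proper Bayes minimax estimator | $N$ |
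|---|---|---|---|
| $1/3$ | yes | exactly when $pm\geqslant9$ | $3$ |
| $0.333$ | yes | exactly when $pm\geqslant8$ | $1000$ |
| $1/\pi$ | no | no | undefined |
| $1/2$ | yes | no | $2$ |
| $2/3$ | no | no | $3$ |
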